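# Nearly Quadratic Communication Lower Bounds for Simultaneous Clustering of Two Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous clustering asks for one partition of the nodes of several networks in which every cluster has high conductance in every network and few edges join different clusters. The JointCluster algorithm of Narayanan, Vetta, Schadt and Zhu comes with a guarantee that makes two concessions. It counts only those lost edges that all the networks share, and its conductance bound falls as the cost of the optimal clustering falls. We show that neither concession can be removed without nearly quadratic communication when the networks are held at separate sites. For every $\delta\in(0,1)$ there is a $c>0$ with the following property for large $n$. Suppose two unweighted $n$-node networks are promised to have a clustering of conductance $1/500$ that cuts at most an $n^{-c}$ fraction of the edges. Then $n^{2-\delta}$ bits are needed in the worst case to find a clustering of conductance $n^{-c}$ that *keeps* more than an $n^{-c}$ fraction of the edges. As many bits are needed to reach conductance $\phi\in[n^{-c},1/500]$ at a shared-edge cost below $c\min(1,\phi\log n)$, whereas cost $2\phi\log n$ takes only $O(n\log^2 n)$ bits if local computation is free. The lower bounds are unconditional, and allow randomization, any number of rounds and unlimited computation.

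## Introduction

Interaction and coexpression networks on a common set of genes are usually built from different experiments. Narayanan et al. [1] proposed to combine them by extending the conductance framework of Kannan, Vempala and Vetta [2] from one graph to several. The cost of a clustering is then the fraction of edge weight that it cuts in the *sum* of the graphs. Given that a clustering of conductance $\alpha$ and cost $\varepsilon$ exists, one would like to find a clustering within polylogarithmic factors on both measures. For one graph this is possible [2].

The guarantee proved for JointCluster [1, Theorem 2] falls short of this in two ways. It bounds the weight cut in the edgewise *minimum* of the graphs, which can be far smaller than the weight cut in their sum. Its conductance bound also depends on $\varepsilon\alpha$ where one would expect $\alpha$. On the other hand, the algorithm is economical. It looks for sparse cuts inside each network and shares only the cuts, so it can be run on separately held networks with nearly linear communication. We ask whether any method that stops well short of pooling the networks can give a better guarantee.

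The closest earlier lower bounds are those of Li, Narayanan and Vetta [3]. They concern polynomial-time approximation of a single common cluster under density and connectivity measures. For one graph, known results suggest that little communication should be needed. A well-clustered graph whose edges are divided between two sites can be clustered with nearly linear communication [4]. Small sparsifiers approximate the cuts inside the clusters of any fixed partition [5], and an expander decomposition can be computed in nearly linear streaming space [6]. The lower bound in [6], for a sequence of decompositions at conductance $\phi$, is about $n/\phi$ and hence nearly linear for constant $\phi$. We know of no earlier polynomially superlinear bound for simultaneous clustering.

We prove a bound of $n^{2-\delta}$ bits, for every $\delta>0$, for two networks with a planted clustering of constant conductance. It holds even if a small polynomial loss in conductance is allowed. The exponent 2 is optimal, since an unweighted network can be sent in $n^2$ bits.

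The proof reduces from set disjointness [7,8] and borrows several ideas. Low-degree extensions, and their evaluation one variable at a time, come from probabilistic proof systems [9,10]. Soundness against short lists of labels is in the spirit of Barto and Kozik [11]. The dependence of one network on the other resembles the cascades of Buldyrev et al. [12], and the hypercube is a known tight example for decomposing one graph [13]. The new step is a way to look up one entry of a dense table using only tests that tolerate a large loss in conductance.

## Author Summary

When two laboratories each hold a network on the same genes, JointCluster lets them build common clusters by exchanging short lists of genes. We show that in the worst case its guarantee is close to the best obtainable without exchanging far more data. This remains true when the networks share an excellent clustering, which both laboratories could confirm if someone showed it to them.

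## Results

### What can be guaranteed with limited communication

Table 1 summarizes the results, which are stated formally in Methods and proved in Text S1. The *sum cost* and the *min cost* of a clustering are the weights it cuts in the sum graph and the min graph, each divided by the total edge weight of the sum graph.

**Table 1.** Worst-case communication for two unweighted networks that admit a clustering of conductance $1/500$ and sum cost $n^{-c}$. Here $c=c(\delta)$, $n^{-c}\le\phi\le1/500$, and local computation is free.

| Conductance required | Cost required | Bits |
|---|---|---|
| $\phi$ | min cost $\le 2\phi\log n$ | $O(n\log^2 n)$ |
| $\phi$ | min cost $<c\min(1,\phi\log n)$ | at least $n^{2-\delta}$ |
| $n^{-2}$ | sum cost $\le n^{-c}$ | $O(n\log^2 n)$ |
| $n^{-c}$ | sum cost $<1-n^{-c}$ | at least $n^{2-\delta}$ |
| $1/500$ | sum cost $\le n^{-c}$ | at most $n^2$ |

### Both concessions of JointCluster are necessary below this budget

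By the fourth row, the min graph cannot be replaced by the sum graph with fewer than $n^{2-\delta}$ bits. This holds even if almost every edge may be cut.

The first two rows determine the best min cost at conductance $\phi$ within that budget. It is $\Theta(\min(1,\phi\log n))$, with constants depending on $\delta$. The upper bound holds for all inputs, so the promise of a good clustering gains at most a constant factor. In particular, one cannot combine conductance $\alpha/\mathrm{polylog}(n)$ with min cost $\varepsilon^{\nu}\,\mathrm{polylog}(n)$ for any fixed $\nu>0$.

With exact sparsest cuts and constant $\alpha$, the bound in [1] amounts to min cost $O(\phi\log^2 n)$ in this range of $\phi$. It can therefore be improved by one logarithmic factor and no further.

### Why the hard networks need an error-correcting code

The third row comes from random sampling. A few sampled edges per node keep every cluster of constant conductance connected. So no reduction whose negative instances fail merely through disconnection can prove our bound. Moreover, a node of high degree can lose almost all of its neighbours and still pass a conductance test at level $n^{-c}$.

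We therefore store each row of a site's input table as a codeword, which forms the neighbourhood of one node. A well connected cluster containing this node must contain a noticeable fraction of the codeword. A sparse decoder, shared by many rows, then forces the cluster to name a column where the row has a 1. The main difficulty is that a cluster of low conductance can mix many candidate solutions. The decoder must stay sound against such mixtures while being only slightly larger than one row.

## Discussion

The results separate the two costs sharply. At polylogarithmic loss in conductance, the min-graph guarantee takes nearly linear communication, while a sum-graph guarantee takes nearly quadratic communication. The lower bound also applies to streaming, where algorithms with nearly linear memory need $n^{1-o(1)}$ passes to decide the corresponding gap problem.

The bounds concern worst-case inputs, and communication or memory. They do not limit the running time of algorithms that hold all the networks together. They use the conductance of [1, Theorem 2], in which degrees are taken in the whole graph, whereas the implementation in [1] recomputes degrees inside the current node set.

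Our proof gives $c$ of order $\delta^3$. The communication needed for small sum cost at conductances between $n^{-c}$ and $n^{-2}$ remains open.

## Methods

### Simultaneous clustering review [1]

Let $G_i=(V,a_i)$, $1\le i\le p$, be graphs on $n$ nodes with non-negative edge weights. Write $a_i(S,T)$ for the weight between disjoint sets $S$ and $T$, and $a_i(S)$ for the sum of the weighted degrees in $G_i$ of the nodes of $S$. A cut $(S,T)$ of a cluster has conductance
$$\frac{a_i(S,T)}{\min(a_i(S),a_i(T))}$$
in $G_i$, with $0/0=0$. A clustering has conductance at least $\phi$ in $G_i$ if every cut of every cluster does. Singletons have no cuts and meet every threshold. A cluster of positive conductance is connected.

Put $a_s=\sum_i a_i$ and $a_m=\min_i a_i$, edge by edge. For a clustering with inter-cluster pairs $X$, define
$$\mathrm{cost}_s=\frac{2a_s(X)}{a_s(V)},\qquad \mathrm{cost}_m=\frac{2a_m(X)}{a_s(V)}.$$
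An $(\alpha,\varepsilon)$ *simultaneous clustering* has conductance at least $\alpha$ in every graph and $\mathrm{cost}_s\le\varepsilon$. Logarithms are to base two.

Suppose that a cut routine returns conductance at most $\kappa x^\nu$ whenever the sparsest cut has conductance $x$. Theorem 2 of [1] states that if an $(\alpha,\varepsilon)$ simultaneous clustering exists, then JointCluster achieves
$$\text{conductance}\ \ge\Big(\frac{\varepsilon\alpha}{2\kappa\log(n/\varepsilon)}\Big)^{1/\nu},\qquad a_m(X)\le(8\kappa+3)\,\varepsilon^\nu\log(n/\varepsilon)\,a_s(V).$$

### Communication model and guarantees

Site $i$ knows $V$ and $G_i$. The sites share random bits, compute freely, and broadcast messages for any number of rounds. At the end some site outputs the answer. We count the bits sent in the worst case.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a $c>0$ such that the following holds for all large $n$ and all $\phi\in[n^{-c},1/500]$. Call a clustering* useful *if it has conductance at least $\phi$ in both graphs and*
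$$\mathrm{cost}_s<1-n^{-c}\quad\text{or}\quad\mathrm{cost}_m<c\min(1,\phi\log n).$$
*Suppose that a protocol outputs a useful clustering with probability at least $2/3$ on every pair of simple unweighted $n$-node graphs admitting a $(1/500,n^{-c})$ simultaneous clustering. Then it sends at least $n^{2-\delta}$ bits. So does any protocol that distinguishes such pairs, with probability at least $2/3$, from pairs having no useful clustering.*

Two sites can simulate a streaming algorithm by passing its memory back and forth. Hence an $r$-pass algorithm for the distinguishing problem needs $n^{2-\delta}/(2r)$ bits of memory.

The next two theorems show how tight Theorem 1 is. Their proofs adapt standard arguments: charging cuts to the smaller side [2], and merging components along sampled edges [14].

**Theorem 2.** *For any $p$ weighted graphs and any $\phi>0$, recursive cutting at threshold $\phi$ uses $O(pn+n\log^2 n)$ bits. It yields conductance at least $(\phi/\kappa)^{1/\nu}$ in every graph and $\mathrm{cost}_m\le2\phi\log n$. With exact sparsest cuts the conductance is at least $\phi$.*

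**Theorem 3.** *Suppose that $p$ weighted graphs admit an $(\alpha,\varepsilon)$ simultaneous clustering, with $\alpha>0$ known. One message of $O(\alpha^{-1}n\log n\log(pn))$ bits from each site suffices to find, with probability at least $1-1/n$, a clustering with $\mathrm{cost}_s\le\varepsilon$ whose clusters are connected in every graph. For simple unweighted graphs its conductance is at least $n^{-2}$.*

### Selection systems

The proof of Theorem 1 passes through an intermediate problem. A *selection system* has a finite set of *items*, a root item $\rho$, and rules of three kinds. For $K\ge1$, a set $Z$ of items is *$K$-valid* if it obeys every rule:

- A *clause* $u\to U$ requires that $Z$ meets $U$ if $u\in Z$. The set $U$ may be empty, which forbids $u$.
- A *cap* on $U$ requires that $|Z\cap U|\le K$.
- A *row* $u\Rightarrow U$, with $U$ nonempty, requires that $|Z\cap U|\ge|U|/K$ if $u\in Z$. Each row is owned by site 1 or site 2.

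A *$K$-solution* is a $K$-valid set containing $\rho$. The *size* of the system is the number of items and rules, plus the total cardinality of the sets in clauses and caps. The right side of a row is private to its owner and does not count towards the size. Everything else is public.

**Proposition 4.** *Fix $t\ge2$. Let $K\ge16$ be a power of 4 and let $k=(2K)^{t(t+2)}$. Sites holding subsets $I_1,I_2$ of a universe of size $k^{2t}$ can define, without communication, a selection system of size $O_t(k^{t+23})$. It has a 1-solution if $I_1\cap I_2\ne\emptyset$, and no $K$-solution otherwise.*

**Proposition 5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge16$ be a power of 4 and let $K^{-1/2}\le\phi\le1$. Take a selection system of size $\sigma\le2^{K/2}$ and a multiple $R$ of $K$ with $R\ge C_0K^7\sigma$. Without communication, the sites can build simple unweighted graphs $G_1,G_2$ on at most $(K+3)R$ nodes, with a public set of* bulk *nodes, such that:*

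*(a) If there is a 1-solution, there is a $(1/500,1/K)$ simultaneous clustering.*

*(b) If there is no $K$-solution, every clustering of conductance at least $\phi$ in both graphs leaves all bulk nodes as singletons.*

*(c) Every clustering that leaves all bulk nodes as singletons has $\mathrm{cost}_s\ge1-1/K$ and $\mathrm{cost}_m\ge\min(1,\phi\log K)/32$.*

## Supporting Information

### Text S1. Proofs

#### 1. A gadget whose solutions are short lists of polynomials

Sections 1–3 prove Proposition 4. Put $q=k(2K)^{t+2}$, so that $q^t=k^{t+1}$. Let $\mathbb F$ be the field with $Q=k^3$ elements, which exists because $k$ is a power of 2. Then $Q\ge q$ and $Q>k^2K^2\ge tK^2$. We identify a word $z\in\mathbb F^i$ with the polynomial $z(s)=\sum_{l\le i}z_ls^{l-1}$.

The *line gadget* has items $A_i(s,h,e)$, $B_i(s,h,s',h',e)$ and $\mathrm{port}(s,h)$, for $1\le i\le k$ and all arguments in $\mathbb F$. The item $A_i(s,h,e)$ stands for a word of length $i$ with last letter $e$ and value $h$ at $s$. A $B$-item records the values at two points. The clauses are:

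1. $A_i(s,h,e)\to\{B_i(s,h,s',h',e):h'\in\mathbb F\}$, one clause for each $s'$.
2. $B_i(s,h,s',h',e)\to\{A_i(s,h,e)\}$ and $B_i(s,h,s',h',e)\to\{A_i(s',h',e)\}$.
3. For $i\ge2$, $B_i(s,h,s',h',e)\to\{B_{i-1}(s,h-es^{i-1},s',h'-e(s')^{i-1},e'):e'\in\mathbb F\}$. Also $B_1(s,h,s',h',e)\to\emptyset$ unless $h=h'=e$.
4. $A_k(s,h,e)\to\{\mathrm{port}(s,h)\}$ and $\mathrm{port}(s,h)\to\{A_k(s,h,e):e\in\mathbb F\}$.

For each $i$ and $s$ there is a cap on $\{A_i(s,h,e):h,e\in\mathbb F\}$. The gadget has size $O(kQ^6)$.

**Lemma 6.** *For every $z\in\mathbb F^k$ there is a 1-valid set whose ports are exactly $\mathrm{port}(s,z(s))$, $s\in\mathbb F$. Conversely, for every $K$-valid set $Z$ there is a set $W\subseteq\mathbb F^k$ with $|W|\le K$ such that the ports in $Z$ are exactly $\mathrm{port}(s,z(s))$, $z\in W$, $s\in\mathbb F$.*

*Proof.* For the first claim, take the stated ports and the $A$- and $B$-items that describe the prefixes of $z$.

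For the converse, let $W_i(s)$ be the set of words $z\in\mathbb F^i$ such that $A_l(s,z_{\le l}(s),z_l)\in Z$ for all $l\le i$. Applying clause 1 once, clause 3 repeatedly, and clause 2 at each step gives:

(∗) If $A_i(s,h,e)\in Z$, then for every $s'$ some $z\in W_i(s)\cap W_i(s')$ has $z(s)=h$ and $z_i=e$.

We construct sets $S_i\subseteq\mathbb F$ with $|S_i|\ge Q-ikK^2>0$, and sets $W_i$ of at most $K$ words. They will have the property that for each $s\in S_i$, we have $W_i(s)=W_i$ and evaluation at $s$ is injective on $W_i$. Start with $S_0=\mathbb F$ and let $W_0$ consist of the empty word.

Let $s\in S_{i-1}$. A word $z\in W_i(s)$ is determined by the pair $(z(s),z_i)$. Indeed, this pair gives the value at $s$ of the prefix $z_{\le i-1}\in W_{i-1}$, and hence the prefix itself. The cap therefore gives $|W_i(s)|\le K$. It also follows that the word supplied by (∗) for $A_i(s,z(s),z_i)$ is $z$ itself. So $W_i(s)\subseteq W_i(s')$ for every $s'\in\mathbb F$.

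In particular, $W_i(s)$ is the same set $W_i$ for all $s\in S_{i-1}$. Two distinct words of $W_i$ agree at fewer than $k$ points. Deleting all such points from $S_{i-1}$ gives $S_i$.

Put $W=W_k$ and fix $s^*\in S_k$. We showed that $W\subseteq W_k(s)$ for every $s\in\mathbb F$, so clause 4 puts all the stated ports in $Z$. If $\mathrm{port}(s,h)\in Z$, then clause 4 and (∗) with $s'=s^*$ give a word $z\in W$ with $z(s)=h$. ∎

#### 2. A decoder of nearly linear size

Fix $H,E\subseteq\mathbb F$ with $|H|=k$ and $|E|=q$. A function $x:H^t\to\{0,1\}$ extends uniquely to a polynomial $\hat x$ on $\mathbb F^t$ of degree less than $k$ in each variable.

A *decoder* refers to outside items $\mathrm{col}(j)$, $j\in H^t$. It consists of:

- items $\mathrm{val}(j,w,y)$ for $0\le\tau\le t$, $j\in H^\tau$, $w\in E^{t-\tau}$ and $y\in\mathbb F$, standing for $\hat x(j,w)=y$;
- items $\mathrm{dig}(\tau,b)$ for $1\le\tau\le t$ and $b\in H$, with a cap on $\{\mathrm{dig}(\tau,b):b\in H\}$ for each $\tau$;
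- a line gadget, with ports $\mathrm{port}_{j,w}$, for each $1\le\tau\le t$, $j\in H^\tau$ and $w\in E^{t-\tau}$.

For $\tau<t$, $j\in H^\tau$, $w\in E^{t-\tau-1}$ and $y\in\mathbb F$, it has the clauses:

5. $\mathrm{val}(j,(s,w),y)\to\{\mathrm{port}_{jb,w}(s,y):b\in H\}$ for $s\in E$.
6. $\mathrm{port}_{jb,w}(s,y)\to\{\mathrm{dig}(\tau+1,b)\}$ for $b\in H$ and $s\in\mathbb F$.
7. $\mathrm{port}_{jb,w}(b,y)\to\{\mathrm{val}(jb,w,y)\}$ for $b\in H$.

For $j\in H^t$, writing $()$ for the empty tuple, it also has:

8. $\mathrm{val}(j,(),1)\to\{\mathrm{col}(j)\}$, and $\mathrm{val}(j,(),y)\to\emptyset$ for $y\ne1$.

The decoder has size $O(tq^tkQ^6)$. Define
$$\mathrm{Code}(x)=\{\mathrm{val}((),w,\hat x(w)):w\in E^t\}.$$

**Lemma 7.** *If $x(j)=1$, some 1-valid set contains $\mathrm{Code}(x)$ and has $\mathrm{col}(j)$ as its only column item. Conversely, a $K$-valid set $Z$ containing at least a $1/K$ fraction of $\mathrm{Code}(x)$ contains $\mathrm{col}(j)$ for some $j$ with $x(j)=1$.*

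*Proof.* For the first claim, take $\mathrm{col}(j)$, all $\mathrm{dig}(\tau,j_\tau)$, and all $\mathrm{val}(j_{\le\tau},w,\hat x(j_{\le\tau},w))$. In the gadget indexed by $(j_{\le\tau},w)$, take the set that Lemma 6 gives for the polynomial $s\mapsto\hat x(j_{<\tau},s,w)$. Take nothing else.

For the converse, put $\beta_\tau=(2K)^{-\tau-1}$. We show by induction that for some $j\in H^\tau$, at least a $\beta_\tau$ fraction of $w\in E^{t-\tau}$ have $\mathrm{val}(j,w,\hat x(j,w))\in Z$. For $\tau=0$ this follows from the hypothesis.

Suppose it holds for some $\tau<t$. By clause 6 and the cap on digits, at most $K$ values of $b$ are used to satisfy clause 5. So there is one $b$ such that
$$\mathrm{port}_{jb,w}(s,\hat x(j,s,w))\in Z\tag{1}$$
for at least a $\beta_\tau/K=2\beta_{\tau+1}$ fraction of the pairs $(s,w)\in E\times E^{t-\tau-1}$.

Call $w$ *good* if $\hat x(j,\cdot,w)$ belongs to the list $W$ that Lemma 6 gives for the gadget $(jb,w)$. If $w$ is not good, then (1) holds for at most $Kk$ values of $s$. Since $Kk/q\le\beta_t\le\beta_{\tau+1}$, at least a $\beta_{\tau+1}$ fraction of the $w$ are good. For good $w$, Lemma 6 gives (1) for every $s\in\mathbb F$, including $s=b$. Clause 7 then completes the induction step with $jb$.

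At $\tau=t$ we obtain $\mathrm{val}(j,(),x(j))\in Z$. Clause 8 gives $x(j)=1$ and $\mathrm{col}(j)\in Z$. ∎

#### 3. Proof of Proposition 4

Identify the universe with $[k^t]\times H^t$. Each $j\in H^t$ is a word, so it has a value $j(s)$ at every $s\in\mathbb F$.

The system has the root $\rho$, the column items with one cap on all of them, and items $\mathrm{pick}(s,v,h)$ for $s,h\in\mathbb F$ and $v\in[k^t]$. It has a separate decoder, with code $\mathrm{Code}_{i,s}$, for each site $i$ and each $s\in\mathbb F$. The decoders share the column items.

For each $s$, add the clause $\rho\to\{\mathrm{pick}(s,v,h):v\in[k^t],\,h\in\mathbb F\}$. Site $i$ owns the rows
$$\mathrm{pick}(s,v,h)\Rightarrow\mathrm{Code}_{i,s}(x^i_{s,v,h}),$$
where $x^i_{s,v,h}(j)=1$ exactly when $(v,j)\in I_i$ and $j(s)=h$. The size is $O(tq^tkQ^7)=O_t(k^{t+23})$.

Suppose that $(v,j)\in I_1\cap I_2$. Take $\rho$, all $\mathrm{pick}(s,v,j(s))$, and in each decoder the set that Lemma 7 gives for $x^i_{s,v,j(s)}$ and $j$. This is a 1-solution.

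Conversely, let $Z$ be a $K$-solution and let $J$ be its set of at most $K$ columns. Distinct columns agree at fewer than $t$ points and $Q>tK^2$, so evaluation at some $s$ is injective on $J$. For this $s$, some $\mathrm{pick}(s,v,h)$ lies in $Z$. By Lemma 7, for $i=1,2$ there is a column $j^{(i)}\in J$ with $(v,j^{(i)})\in I_i$ and $j^{(i)}(s)=h$. Injectivity gives $j^{(1)}=j^{(2)}$, so the sets intersect. ∎

#### 4. Proof of Proposition 5

**Normal form.** We make two changes to the system. Under each, 1-solutions extend to the new system and $K$-solutions restrict to the old one.

First we shrink the caps. Since $\sigma\le2^{K/2}$, we can assign to the items $u$ distinct polynomials $f_u$ of degree less than $K/2$ over the field $\mathbb F'$ with $K^3$ elements. Replace each cap on a set $U$ by:

- new items $\mathrm{tag}(U,s,h)$ for $s,h\in\mathbb F'$;
- clauses $u\to\{\mathrm{tag}(U,s,f_u(s))\}$ for $u\in U$ and $s\in\mathbb F'$;
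- for each $s$, a cap on the $K^3$ items $\mathrm{tag}(U,s,\cdot)$.

Any $K+1$ items take distinct values at some $s$, because $\binom{K+1}2K/2<K^3$. So the new caps enforce the old one. The size is now $O(K^6\sigma)$.

Second, we split long clauses, and long lists of rules with the same left side, into chains of fresh items. This multiplies the size by a constant. Afterwards every clause has at most two items on its right. Every item has two *slots*, each holding at most one clause or row with that item on the left, and a row owned by site $i$ occupies slot $i$. Tags have no such rules, and we reserve their second slots. Fill every other empty slot with the clause $u\to\{\rho\}$.

**Gadget nodes.** We build disjoint node sets $\Gamma_1,\Gamma_2$ and make $\Gamma_i$ a clique in $G_i$. All other edges are listed below.

Each item $u$ has three nodes: $u^0$, $u^1\in\Gamma_1$ and $u^2\in\Gamma_2$. In $G_i$, join $u^0$ to $u^{3-i}$ and to all of
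$$N_i(u)=\{v^i:v\text{ is on the right of the rule in slot }i\text{ of }u\}.$$

Write $K=4^\ell$. For each cap, take a complete 64-ary tree of height $\ell$, which has $K^3$ leaves. In $G_1$, join each tree node of height $h$ to its parent by a *bundle* of $2^h$ paths of length two, each with a new middle node. Join the top node to $\rho^1$ by a bundle of $2^\ell=\sqrt K$ such paths. Put all tree nodes and middle nodes in $\Gamma_2$. Match the tags of the cap to the leaves, and for a tag $u$ let $N_2(u)$ consist of its leaf.

Thus $N_i(u)\subseteq\Gamma_i$ for every item $u$. The number $M$ of nodes built so far is $O(K^6\sigma)$. Choose $C_0$ so that $3KM\le R$.

**Bulk nodes.** Add $R$ *pads* to each $\Gamma_i$, and join them in $G_{3-i}$ to $\rho^{3-i}$. Put
$$d=\log K,\qquad\Delta=R/K,\qquad\theta=\min(\phi,1/d),\qquad\lambda=\lfloor\theta\Delta/2\rfloor.$$
Since $\Delta\ge K^6$, we have $\lambda\ge\theta\Delta/4$.

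For each $\xi\in\{0,1\}^d$, add a set $P_\xi$ of $R$ *cube nodes*. Split the pads of $\Gamma_i$ into $K$ groups of size $\Delta$ indexed by $\xi$, and in $G_i$ join $P_\xi$ completely to group $\xi$. Whenever $\xi$ and $\xi'$ differ in exactly one coordinate, put the same $\lambda$-regular bipartite graph between $P_\xi$ and $P_{\xi'}$ in both $G_1$ and $G_2$.

The bulk nodes are the pads and the cube nodes. There are at most $(K+3)R$ nodes in all, and site $i$ can build $G_i$ alone.

**Part (c).** Each graph has:

- $R^2$ edges between pads and cube nodes;
- $KRd\lambda/2\in[\theta dR^2/8,\,R^2/4]$ edges among cube nodes;
- at most $\binom{R+M}2+R+M^2$ other edges.

So each graph has between $R^2$ and $2R^2$ edges. If all bulk nodes are singletons, at most $M^2$ edges of each graph are uncut, and $\mathrm{cost}_s\ge1-M^2/R^2\ge1-1/K$. The edges among cube nodes belong to both graphs and are all cut. Hence $\mathrm{cost}_m\ge\theta d/32=\min(1,\phi\log K)/32$.

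**Part (a).** Let $Z$ be a 1-solution. Let the cluster $C$ contain all bulk nodes and the three nodes of each item of $Z$. For each tag in $Z$, let it also contain the tag's leaf, the ancestors of that leaf, and the middle nodes of the bundles above these nodes. All other nodes are singletons.

Gadget nodes and pads have degree at most $3R$. So at most $3MR$ edges of each graph are cut, and $\mathrm{cost}_s\le3M/R\le1/K$.

Fix $i$ and put $Y=C\cap\Gamma_i$, a clique of at least $R$ nodes. We route $a_i(v)$ units of flow from every $v\in C\setminus Y$ to $Y$ inside $G_i[C]$, with at most 70 units on any edge. The following cases use disjoint sets of edges.

- A pad of $\Gamma_{3-i}$ sends one unit to $\rho^i$.
- A cube node spreads its $\Delta+d\lambda\le2\Delta$ units over its $\Delta$ edges to pads.
- For $u\in Z$, the node $u^{3-i}$ sends one unit to $u^0$. Then $u^0$ spreads $|N_i(u)|+2$ units over its edges to $N_i(u)\cap C$. This set is nonempty, and either it equals $N_i(u)$ or $|N_i(u)|\le2$. So the load is at most 4.
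- When $i=1$, each tree contains at most one chosen leaf, and flow moves upwards, evenly over each bundle. A node of height $h$ has degree at most $33\cdot2^h$, and the middle nodes above it have total degree $2\cdot2^h$. So its bundle carries at most $\sum_{h'\le h}35\cdot2^{h'}\le70\cdot2^h$ units on $2^h$ paths.

Now take a cut $(S,T)$ of $C$ with $e$ crossing edges, named so that $|S\cap Y|\le|Y|/2$. The clique gives $e\ge|S\cap Y|R/2$, so $a_i(S\cap Y)\le6e$. Flow that starts in $S\setminus Y$ either crosses the cut or ends along an edge incident to $S\cap Y$. Hence $a_i(S\setminus Y)\le70(e+6e)$, and $a_i(S)\le496e$. All nodes of $C$ have positive degree, so the conductance is at least $1/500$.

**Part (b).** Let $C$ be a cluster with at least two nodes, one of them a bulk node, and with conductance at least $\phi$ in both graphs. Then $C$ is connected in both graphs. We construct a $K$-solution.

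Suppose first that $C$ has no pad. By connectivity it consists of cube nodes, and it meets at least two of the independent sets $P_\xi$. Some coordinate of $\xi$ therefore splits $C$ into nonempty sets $S$ and $T$. This cut has at most $\lambda\min(|S|,|T|)$ edges, and every cube node has degree at least $\Delta$. Its conductance is at most $\lambda/\Delta<\phi$, a contradiction. So $C$ contains a pad.

Put $Z=\{u:u^0\in C\}$. If $u^i\in C$ for some $i\in\{1,2\}$, then $u\in Z$, because $u^0$ is the only neighbour of $u^i$ in $G_{3-i}$. In the same way, the pad forces $\rho^1$ or $\rho^2$ into $C$. So $\rho\in Z$.

*Clauses.* Let $u\in Z$. In $G_i$, all edges leaving $\{u^0,u^{3-i}\}$ go to $N_i(u)$. Since $C$ is connected and contains a pad, it meets $N_i(u)$. Thus every clause holds, and $C$ contains the leaf of every tag in $Z$. Taking $u=\rho$ shows that $C$ contains a node of each $\Gamma_i$. Such a node has degree at least $R$ in $G_i$.

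*Rows.* Let $u\Rightarrow U$ be a row in slot $i$ with $u\in Z$, and put $S=C\cap\{u^0,u^{3-i}\}$. Then $a_i(S)\ge|U|$ and $a_i(C\setminus S)\ge R\ge|U|$. Therefore
$$|Z\cap U|\ge a_i(S,C\setminus S)\ge\phi|U|\ge|U|/K.$$

*Caps.* Suppose that $Z$ contains more than $K$ tags of one cap. Let $S$ be the part of $C$ in the corresponding tree, including middle nodes. Then $a_1(S)>K$ and $a_1(C\setminus S)\ge R>K$. Only $\sqrt K$ edges of $G_1$ leave the tree. The cut has conductance below $K^{-1/2}\le\phi$, a contradiction.

So $Z$ is a $K$-solution. ∎

#### 5. Proof of Theorem 1

We use one external result [7,8]. Any randomized two-party protocol that decides, with error at most $1/3$, whether two subsets of an $N$-element universe intersect must send $\Omega(N)$ bits. This holds with shared randomness and any number of rounds.

Put $t=\lceil50/\delta\rceil$, $\gamma=1/(t(t+2)(t+25))$ and $c=\gamma/40$. Given a large $n$, let $K$ be the largest power of 4 for which $k=(2K)^{t(t+2)}$ satisfies $k^{t+25}\le n$. Then $n=\Theta_t(k^{t+25})$ and $K=\Theta_t(n^\gamma)$. So for large $n$,
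$$K^{-1/2}\le n^{-c}\le\phi\qquad\text{and}\qquad\log K\ge32c\log n.$$

Given $I_1$ and $I_2$, apply Proposition 4, and then Proposition 5 with $R=k^{t+24}$. The hypotheses of the latter hold for large $n$, because $k\ge K^8$ and $\sigma=O_t(k^{t+23})$ is polynomial in $K$. The graphs have at most $(K+3)R\le n$ nodes. Add isolated nodes to reach $n$. These are singletons in every clustering of positive conductance and affect no cost.

By (c) and the displayed inequalities, every useful clustering has a bulk node that is not a singleton. If the sets intersect, (a) gives a $(1/500,n^{-c})$ simultaneous clustering. If they are disjoint, (b) shows that no useful clustering exists. So a protocol for the distinguishing problem decides disjointness.

A protocol that finds a useful clustering also decides disjointness, with $O(n\log n)$ further bits. Run it, and answer "disjoint" if it exceeds its budget or outputs no partition. Otherwise share its output, and let each site report whether the conductance in its own graph is at least $\phi$. Answer "intersecting" exactly when both reports are positive and some bulk node is not a singleton. This is always correct on disjoint sets, by (b). On intersecting sets it is correct with probability at least $2/3$.

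In both cases the number of bits is at least
$$\Omega(k^{2t})-O(n\log n)=\Omega_t\big(n^{2-50/(t+25)}\big),$$
which exceeds $n^{2-\delta}$ for large $n$. ∎

#### 6. Proof of Theorem 2

On the current node set, each site runs its cut routine and announces whether it found conductance below $\phi$. If none did, the set is output, and its conductance $x$ in each graph satisfies $\kappa x^\nu\ge\phi$. Otherwise the first such site $i$ lists the side $S$ of its cut $(S,T)$ that has fewer nodes, and both sides are processed recursively.

Fewer than $2n$ sets are examined, and each node is listed at most $\log n$ times. This gives the communication bound. Each cut made satisfies
$$a_m(S,T)\le a_i(S,T)\le\phi\,a_i(S)\le\phi\,a_s(S).$$
Summing over the cuts gives $a_m(X)\le\phi\,a_s(V)\log n$. ∎

#### 7. Proof of Theorem 3

Site $i$ samples in $L=\lceil3\log(pn^2)\rceil$ independent phases. In each phase, every node of positive degree draws $\lceil1/\alpha\rceil$ incident edges, independently and in proportion to their weights. The site sends all sampled edges. The receiver starts from $V$. Whenever a current set is disconnected in one of the sampled graphs, it splits the set into its components there. This computes the common connected components [15] of the samples.

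Fix an $(\alpha,\varepsilon)$ simultaneous clustering and a graph $G_i$, and consider only the sampled edges inside its clusters. Let $\Phi$ be the number of components they form, minus the number of clusters.

In a cluster $C$ with several components, all but at most one component $S$ have $a_i(S)\le a_i(C)/2$. Such a component has $a_i(S,C\setminus S)\ge\alpha\,a_i(S)>0$. So one of its nodes has positive degree and sends at least an $\alpha$ fraction of its weight to $C\setminus S$. In the next phase this node samples an edge to $C\setminus S$ with probability at least $1/2$.

The number of components falls by at least half the number that sample such an edge. Each phase therefore multiplies $\mathbb E\Phi$ by at most $3/4$, and finally $\mathbb E\Phi\le n(3/4)^L\le1/(pn)$.

Hence, with probability at least $1-1/n$, every cluster of the fixed clustering is connected in all $p$ samples. The receiver then never splits one of them, so $\mathrm{cost}_s\le\varepsilon$. Its output sets are connected in every graph. In a simple unweighted graph, each cut of a connected set has at least one edge and a denominator of at most $n^2$. ∎
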